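\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\tx}{\widetilde x}
\newcommand{\ty}{\widetilde y}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{One comparison function: A short proof of the\\
canonical-graph residual bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phase function generates a canonical relation, which pairs input and output
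points of phase space. N'guessan and Kim showed that the gradient of the
eikonal residual of the phase bounds the distance from this relation to the
graph of the Hamiltonian flow. Their proof introduces an auxiliary footpoint,
follows two exact trajectories, and combines three estimates, two of them
obtained from Gronwall's inequality. We obtain the same bound by
differentiating one scalar function: the discounted distance between two
outputs minus the distance between the corresponding inputs. This function
starts at zero, ends at the discounted error, and grows no faster than the
residual gradient allows. The proof takes one paragraph, follows one exact
trajectory, and needs no preliminary lemma. A linear example shows that neither
weight in the bound can be lowered.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Residual estimates for approximate solutions of partial differential equations
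usually compare two functions. For a Fourier integral operator one also wants
to compare two geometries, because singularities travel along the canonical
relation generated by the phase \citep{hormander1971}. The microlocal neural
operator (MiNO) of \citet{mino2026} trains such a phase on its eikonal residual.
The central theorem of that paper, its Theorem~4.5, says that a small residual
gradient keeps the generated relation near the graph of the Hamiltonian flow.
This paper gives a simpler proof of that theorem.

The difficulty is that both ends of the relation move. Along a ray of the
approximate phase, the output point drifts away from Hamilton's equations, and
the input point, which would be constant for an exact phase, drifts as well.
The original proof estimates each drift separately. It then needs a third
estimate, between two exact trajectories, to carry the input drift over to the
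output side.

We treat the two drifts together. Fix the exact trajectory that appears in the
statement, and consider
\begin{align*}
e^{-Ls}\times(\text{distance between the outputs at time }s)
\;-\;(\text{distance between the inputs at time }s),
\end{align*}
where $L$ is the Lipschitz constant of the Hamiltonian field. At time zero both
relations are the identity, so the two distances cancel, whatever their size.
At the final time the inputs agree, and only the error remains. The theorem is
the fundamental theorem of calculus for this function.

The tools are classical. The chain-rule identity used below comes from the
method of characteristics and is also used by \citet{mino2026}, and $e^{-Ls}$
is the integrating factor behind Gronwall's inequality. The simplification lies
in the choice of the function to be differentiated. Appendix~\ref{app:related}
gives the attributions in full.

\paragraph{Contributions.}
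\begin{enumerate}
\item A one-function proof. We prove the canonical-graph bound and its uniform
version, with the original constants, from a single differential inequality
(Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}). The second exact
trajectory of the original argument disappears from the proof and from the
hypotheses.
\item Sharpness of the weights. For each of the two terms in the bound, an
explicit family of phases attains equality (Proposition~\ref{prop:sharp}).
\end{enumerate}

\section{Approximate phases and generated relations}
\label{sec:setting}

\paragraph{Symbol, phase, and residual.}
Let $G\subset\R^{2d}$ and $U,V\subset\R^d$ be open sets. For a symbol
$p\in C^2(G;\R)$, with arguments $(x,\zeta)$, denote the Hamiltonian field by
$H_p\coloneqq(\nabla_\zeta p,-\nabla_xp)$ and its local flow by $\chi_s$. An
approximate phase is a function $\tphi\in C^2([0,T]\times U\times V;\R)$ of
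$(s,x,\xi)$ with
\begin{equation}
\label{eq:datum}
\tphi(0,x,\xi)=x\cdot\xi .
\end{equation}
Its eikonal residual
\begin{equation}
\label{eq:residual}
r\coloneqq\partial_s\tphi+p(x,\nabla_x\tphi)
\end{equation}
is defined and $C^1$ on the relatively open set where
$(x,\nabla_x\tphi)\in G$. Vector norms are Euclidean.
Appendix~\ref{app:notation} lists the recurring symbols.

\paragraph{Ray, output, and input.}
Fix $(t,x,\xi)\in[0,T]\times U\times V$ and put
$\ty\coloneqq\nabla_\xi\tphi(t,x,\xi)$. The first hypothesis is that the ray
ending at $x$ is defined back to time zero.
\begin{enumerate}
\item[(H1)] There is a $C^1$ curve $\tx:[0,t]\to U$ with
\begin{equation}
\label{eq:ray}
\dot{\tx}(s)=\nabla_\zeta p\bigl(\tx(s),\nabla_x\tphi(s,\tx(s),\xi)\bigr),
\qquad \tx(t)=x .
\end{equation}
\end{enumerate}
Along this ray, the phase pairs the output $w(s)$ with the input $z(s)$, where
\begin{equation}
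\label{eq:wz}
w(s)\coloneqq\bigl(\tx(s),\nabla_x\tphi(s,\tx(s),\xi)\bigr),
\qquad
z(s)\coloneqq\bigl(\nabla_\xi\tphi(s,\tx(s),\xi),\xi\bigr).
\end{equation}
The final input is $z(t)=(\ty,\xi)$. The second hypothesis concerns the exact
trajectory issued from it.
\begin{enumerate}
\item[(H2)] The trajectory $\gamma(s)\coloneqq\chi_s(\ty,\xi)$ exists for
$0\le s\le t$, and $H_p$ is $L$-Lipschitz on a subset of $G$ that contains the
curves $w$ and $\gamma$.
\end{enumerate}

\section{Theory of the canonical-graph bound}
\label{sec:theory}

Section~\ref{sec:theory-bound} states the bound, Sec.~\ref{sec:theory-function}
introduces the function that proves it, and Sec.~\ref{sec:theory-sharp} treats
equality. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Residual control of the generated relation}
\label{sec:theory-bound}

\begin{theorem}[Canonical-graph bound of N'guessan and Kim]
\label{thm:main}
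In the setting of Sec.~\ref{sec:setting}, under \textup{(H1)} and
\textup{(H2)},
\begin{equation}
\label{eq:main}
\begin{aligned}
\bigl|(x,\nabla_x\tphi(t,x,\xi))-\chi_t(\ty,\xi)\bigr|
\le{}&\int_0^te^{L(t-s)}\abs{\nabla_xr(s,\tx(s),\xi)}\dd s\\
&+e^{Lt}\int_0^t\abs{\nabla_\xi r(s,\tx(s),\xi)}\dd s .
\end{aligned}
\end{equation}
\end{theorem}

\begin{corollary}[Uniform version]
\label{cor:uniform}
Fix $t$, and let $\mathcal D_t$ be a set of points $(x,\xi)$ that satisfy
\textup{(H1)} and \textup{(H2)} with a common $L$. For every
$(x,\xi)\in\mathcal D_t$, the output generated by $\tphi$ at time $t$ differs
from the image under $\chi_t$ of the generated input by at most
\begin{equation}
\label{eq:uniform}
\frac{e^{Lt}-1}{L}\norm{\nabla_xr}_{L^\infty}
+te^{Lt}\norm{\nabla_\xi r}_{L^\infty}.
\end{equation}
The suprema run over the rays of the points of $\mathcal D_t$, and the fraction
means $t$ if $L=0$.
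\end{corollary}

\begin{remark}[Relation to the original statement]
\label{rem:strength}
These are the conclusions of Theorem~4.5 and Corollary~4.6 of
\citet{mino2026}. That paper assumes (H1), (H2), and two further conditions.
The first is that the exact trajectory from $(\tx(0),\xi)$ also stays in the
Lipschitz region. Its proof uses this condition, and ours does not. The second
is that $\partial^2_{x\xi}\tphi$ is nonsingular. As its authors point out, this
serves only to make the generated relation locally a graph.
\end{remark}

\subsection{The comparison function}
\label{sec:theory-function}

At time $s$, the phase pairs $w(s)$ with $z(s)$, while the flow pairs
$\gamma(s)$ with $z(t)$. The function described in Sec.~\ref{sec:intro} is
therefore
\begin{equation}
\label{eq:M}
M(s)\coloneqq e^{-Ls}\abs{w(s)-\gamma(s)}-\abs{z(s)-z(t)},
\qquad 0\le s\le t .
\end{equation}
Appendix~\ref{app:proof-main} verifies that
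\begin{align*}
M(0)=0,\qquad M(t)=e^{-Lt}\abs{w(t)-\gamma(t)},\qquad
\dot M\le e^{-Ls}\abs{\nabla_xr}+\abs{\nabla_\xi r},
\end{align*}
and these three facts give \eqref{eq:main}. Table~\ref{tab:compare} compares
this argument with the original one, which is the only earlier proof we know
of.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. The original is in Lemma~4.4 and
Appendix~D.3 of \citet{mino2026}. Both proofs start from the same chain-rule
identities.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & Original proof & Present proof\\
\midrule
Exact trajectories & from $(\tx(0),\xi)$ and from $(\ty,\xi)$
  & from $(\ty,\xi)$\\
Estimates & forced flow; footpoint; flow stability & bound on $\dot M$\\
Exponential factors & two uses of Gronwall's inequality
  & one integrating factor\\
Final step & chain the three estimates & integrate $\dot M$\\
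\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the weights}
\label{sec:theory-sharp}

\begin{proposition}[Equality for linear transport]
\label{prop:sharp}
Let $d=1$, $\lambda\in\R$, and $p(x,\zeta)=\lambda x\zeta$ on $\R^2$. For
$a,b\in C^1([0,T];\R)$, put
\begin{equation}
\label{eq:example}
\tphi(s,x,\xi)\coloneqq e^{-\lambda s}x\xi
+x\int_0^se^{-\lambda(s-\sigma)}a(\sigma)\dd\sigma
+\xi\int_0^sb(\sigma)\dd\sigma .
\end{equation}
Then \textup{(H1)} and \textup{(H2)} hold at every point with
$L=\abs\lambda$, and $r=a(s)x+b(s)\xi$. Equality holds in \eqref{eq:main} if
$\lambda=-L$, $a\ge0$, and $b=0$, and also if $\lambda=L$, $a=0$, and $b\ge0$.
\end{proposition}

The profiles $a$ and $b$ may be supported in any subinterval of $[0,t]$. Hence
neither the weight $e^{L(t-s)}$ nor the weight $e^{Lt}$ can be lowered on any
time interval.

\section{Discussion and conclusions}
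\label{sec:discussion}

\subsection{Applicability and scope}

Theorem~\ref{thm:main} is local to one phase chart, and it involves the
residual gradient along an entire ray. It does not convert a sampled training
loss into a bound on that gradient. The $L^2$ phase and reconstruction
estimates of \citet{mino2026} are logically independent of the canonical-graph
theorem and are not revisited here.

\subsection{Conclusions}

The original proof is already elementary, so the gain is one of structure.
Subtracting the input distance from the discounted output distance turns the
Cauchy datum into the identity $M(0)=0$. The mismatch between the foot of the
ray and the generated input then cancels and needs no estimate of its own. What
remains is one chain rule and one integration, which give both sharp weights at
once.

\appendix
\numberwithin{equation}{section}
\numberwithin{table}{section}

\section{Notation}
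\label{app:notation}

Table~\ref{tab:notation} lists the symbols used in the proof.

\begin{table}[ht]
\centering
\caption{Recurring symbols.}
\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$p,\ H_p,\ \chi_s,\ L$ & Symbol; Hamiltonian field; its flow; its Lipschitz
  constant\\
$\tphi,\ r$ & Approximate phase; eikonal residual\\
$\tx,\ w,\ z$ & Ray ending at $x$; output and input generated along it\\
$\gamma$ & Exact trajectory from the final input $z(t)=(\ty,\xi)$\\
$M$ & Comparison function in \eqref{eq:M}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\label{app:related}

\subsection{Learned phases and learned Hamiltonian flows}

The closest work is \citet{mino2026}, to whom the setting,
Theorem~\ref{thm:main}, and Corollary~\ref{cor:uniform} are due. With
$y_0\coloneqq\tx(0)$, they bound $\abs{w(t)-\chi_t(y_0,\xi)}$, then
$\abs{\ty-y_0}$, then $\abs{\chi_t(y_0,\xi)-\chi_t(\ty,\xi)}$, and conclude by
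the triangle inequality.

In finite-dimensional dynamics, \citet{chen2021} learn generating functions
from data, and \citet{vaquero2024} train them on a Hamilton--Jacobi residual.
\citet{canizares2024} and \citet{fang2025} prove error estimates for directly
parameterized flow maps. For such a map the input is prescribed, so the input
drift considered here does not arise.

\subsection{Classical ingredients and the present contribution}

Differentiating a first-order equation and choosing the curve so that the
second derivatives form a total derivative is the standard derivation of the
characteristic system \citep[Sec.~3.2]{evans2010}. For $r=0$, the conservation
of $\nabla_\xi\tphi$ along rays is part of Jacobi's theory of generating
functions \citep[Sec.~VI.5]{hairer2006}. The forced identities in
\eqref{eq:motion} both appear in the proof of Lemma~4.4 of \citet{mino2026};
we derive them again below.

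The first term of $M$ is the usual device for proving estimates of Gronwall
type \citep{gronwall1919}. It yields the textbook bound on the error of an
approximate trajectory in terms of its initial error and its defect
\citep[Sec.~I.10]{hairer1993}. Used alone, it leaves the initial error to a
separate argument. The contribution here is the second term of $M$, which
cancels that error at $s=0$ and vanishes at $s=t$. No result from the works
cited in this appendix is assumed in the proofs.

\section{Proofs}
\label{app:proofs}

\subsection{Canonical-graph bound}
\label{app:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Evaluate all derivatives of $\tphi$ and $r$ at $(s,\tx(s),\xi)$. Since
$\nabla_\zeta p(w)=\dot{\tx}$, the gradient of \eqref{eq:residual} in $(x,\xi)$
is
\begin{align*}
\nabla_{x,\xi}r
=(\partial_s+\dot{\tx}\cdot\nabla_x)\nabla_{x,\xi}\tphi+(\nabla_xp(w),0).
\end{align*}
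The operator in parentheses is the derivative along the ray, so
\begin{equation}
\label{eq:motion}
\dot w=H_p(w)+(0,\nabla_xr),\qquad \dot z=(\nabla_\xi r,0).
\end{equation}
The norm of a $C^1$ curve on $[0,t]$ is Lipschitz and changes no faster than
the curve itself. Hence
$M(s)=e^{-Ls}\abs{w(s)-\gamma(s)}-\abs{z(s)-z(t)}$ is Lipschitz, and almost
everywhere
\begin{equation}
\label{eq:Mdot}
\dot M\le e^{-Ls}\bigl(\abs{\dot w-\dot\gamma}-L\abs{w-\gamma}\bigr)
+\abs{\dot z}
\le e^{-Ls}\abs{\nabla_xr}+\abs{\nabla_\xi r},
\end{equation}
by \eqref{eq:motion}, $\dot\gamma=H_p(\gamma)$, and (H2). The datum in
\eqref{eq:datum} gives $w(0)=(\tx(0),\xi)=z(0)$, and $\gamma(0)=z(t)$, so
$M(0)=0$. Finally, $e^{Lt}M(t)=\abs{w(t)-\gamma(t)}$ is the left side of
\eqref{eq:main}. Integrate \eqref{eq:Mdot} over $[0,t]$ and multiply by
$e^{Lt}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
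Replace the two gradients in \eqref{eq:main} by their suprema. The integral
$\int_0^te^{L(t-s)}\dd s$ equals $(e^{Lt}-1)/L$ for $L>0$ and $t$ for $L=0$.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The field $H_p=(\lambda x,-\lambda\zeta)$ is $\abs\lambda$-Lipschitz on $\R^2$,
its flow is $\chi_s(y,\xi)=(e^{\lambda s}y,e^{-\lambda s}\xi)$, and the ray is
$\tx(s)=e^{\lambda(s-t)}x$. This gives (H1) and (H2). Substituting
\eqref{eq:example} into $r=\partial_s\tphi+\lambda x\partial_x\tphi$ gives
$r=a(s)x+b(s)\xi$. Since $\ty=e^{-\lambda t}x+\int_0^tb(s)\dd s$,
\begin{align*}
(x,\partial_x\tphi(t,x,\xi))-\chi_t(\ty,\xi)
=\Bigl(-e^{\lambda t}\int_0^tb(s)\dd s,\;
\int_0^te^{-\lambda(t-s)}a(s)\dd s\Bigr).
\end{align*}
In each of the two stated cases, one component vanishes and the absolute value
of the other is the right side of \eqref{eq:main}.
\end{proof}

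\begin{thebibliography}{10}

\bibitem[Canizares et~al.(2024)]{canizares2024}
Canizares, P., Murari, D., Sch\"onlieb, C.-B., Sherry, F., Shumaylov, Z., 2024.
Symplectic neural flows for modeling and discovery. arXiv:2412.16787.

\bibitem[Chen and Tao(2021)]{chen2021}
Chen, R., Tao, M., 2021. Data-driven prediction of general Hamiltonian dynamics
via learning exactly-symplectic maps. arXiv:2103.05632.

\bibitem[Evans(2010)]{evans2010}
Evans, L.C., 2010. Partial Differential Equations, second ed. American
Mathematical Society.

\bibitem[Fang and Tsai(2025)]{fang2025}
Fang, R., Tsai, R., 2025. Learning Hamiltonian flow maps from numerical-scheme
residuals for long-time multiscale simulation. arXiv:2510.25107.

\bibitem[Gronwall(1919)]{gronwall1919}
Gronwall, T.H., 1919. Note on the derivatives with respect to a parameter of
the solutions of a system of differential equations. Annals of Mathematics 20,
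292--296.

\bibitem[Hairer et~al.(2006)]{hairer2006}
Hairer, E., Lubich, C., Wanner, G., 2006. Geometric Numerical Integration,
second ed. Springer.

\bibitem[Hairer et~al.(1993)]{hairer1993}
Hairer, E., N{\o}rsett, S.P., Wanner, G., 1993. Solving Ordinary Differential
Equations I: Nonstiff Problems, second ed. Springer.

\bibitem[H\"ormander(1971)]{hormander1971}
H\"ormander, L., 1971. Fourier integral operators. I. Acta Mathematica 127,
79--183.

\bibitem[N'guessan and Kim(2026)]{mino2026}
N'guessan, G.L.R., Kim, B.J., 2026. MiNO: Cotangent-bundle propagator learning
for PDEs. arXiv:2608.15187.

\bibitem[Vaquero et~al.(2024)]{vaquero2024}
Vaquero, M., Mart\'in de Diego, D., Cort\'es, J., 2024. Designing Poisson
integrators through machine learning. arXiv:2403.20139.

\end{thebibliography}

\end{document}
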